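# The Bored Surfer: Exact Bayesian Inference from Node Traffic by a Random Walk

Claude

*Autonomous unpublished manuscript*

## Abstract

PageRank can be computed by an iteration or by following a random surfer. ChoiceRank, which infers link preferences from node traffic, comes with an iteration only. We ask whether it has a surfer too, and we find one that computes more than the iteration does. The surfer follows links according to Luce's model and, on each arrival, multiplies the node's strength by a Beta variable whose parameter depends only on that node's traffic. On every directed graph, the strengths converge in law to the exact Bayesian posterior, and the Gamma prior turns out to be teleportation. We give a polynomial bound on the number of steps needed. Finally, we show that without the prior the surfer solves steady-state inversion online: it attains every target distribution that some Markov chain on the graph attains.

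## 1 Introduction

Suppose that we know the links of a website and the number of visits to each page, and that we want to know how often each link is clicked. Maystre and Grossglauser (2017) address this problem with ChoiceRank, an iteration that closely resembles PageRank. But PageRank has a second description, as the long-run behavior of a random surfer (Brin and Page, 1998). *Is there a surfer whose long-run behavior solves the problem of ChoiceRank?*

Such a surfer cannot use fixed page strengths, because these are the unknowns. It could instead get bored, and lower the strength of a page at each visit, by less if the page is supposed to be popular. One would expect only a rough approximation from such a rule, because *a)* the updates do not shrink over time, *b)* the surfer's position depends on the strengths that it modifies, and *c)* the likelihood is never evaluated. We show that one particular rule is exact. Our contributions are the following.

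1. We prove that the surfer's strengths converge to the posterior distribution of the network choice model, on every graph. Its click frequencies converge to the posterior means of the transition probabilities.

2. We extend the rule to batches of any size, all exact. Infinite batches give the Gibbs sampler of Caron and Doucet (2012), and removing the noise from that sampler gives ChoiceRank. We bound the convergence rate of the whole family.

3. We show that the surfer inverts a steady state without solving for a transition matrix. Its occupation times approach a target distribution if and only if the target is feasible. For strictly feasible targets, the relative error after $t$ steps is of order $1/t$, and its limit law is again the posterior.

**Organization of the paper.** Section 2 defines the surfer and Section 3 discusses earlier work. Section 4 establishes exactness, Section 5 gives convergence rates, and Section 6 treats steady-state inversion. The appendices contain the proofs.

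## 2 The Model and the Surfer

Let $G=(V,E)$ be a directed graph on $n\ge2$ nodes, with loops allowed, and let $N_i^+$ and $N_i^-$ be the out- and in-neighborhoods of $i$. Given strengths $\lambda\in\mathbf R^n_{>0}$, a user at $i$ moves to $j\in N_i^+$ with probability
$$p_{ij}=\lambda_j/Z_i,\qquad Z_i=\sum_{k\in N_i^+}\lambda_k .$$
The data $\mathcal D$ are the numbers $c_j^-$ of arrivals and $c_i^+$ of departures, which are the margins of unobserved edge counts $c_{ij}\ge0$. The strengths have independent $\mathrm{Gamma}(\alpha,\beta)$ priors, with $\alpha>0$.

We call the origin of a click its *source*, and we add an artificial source $0$ with $N_0^+=V$. Let
$$a_j=c_j^-+\alpha,\qquad b_i=c_i^+,\qquad b_0=n\alpha,\qquad T=\sum_ja_j=\sum_ib_i .$$
Sources with $b_i=0$ are omitted throughout.

We identify strength vectors that differ by a positive factor. Densities refer to Lebesgue measure in the coordinates $\theta_j-\theta_n$, where $\theta=\log\lambda$. Integrating out the common scale, with $\int e^{n\alpha s-\beta e^sZ_0}\,ds\propto Z_0^{-n\alpha}$, shows that the posterior $\mu$ has density proportional to
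$$F(\lambda)=\prod_j\lambda_j^{a_j}\prod_iZ_i^{-b_i}.\tag{1}$$

> **Algorithm 1 (Bored surfer).** Start at any node $j$, with any strengths $\lambda$, and repeat:
>
> 1. *Route.* With probability $\alpha/a_j$, set $i\leftarrow0$. With probability $\min(c_j^-,c_j^+)/a_j$, set $i\leftarrow j$. Otherwise, draw $i$ with probability proportional to $\max(c_i^+-c_i^-,0)$.
> 2. *Click.* Draw the new position $j\in N_i^+$ with probability $p_{ij}$.
> 3. *Wear.* Set $\lambda_j\leftarrow\lambda_jU^{1/a_j}$, where $U$ is uniform on $(0,1)$.

The three cases of step 1 are teleporting, continuing to browse, and opening a new session. If traffic is conserved, the last case never occurs.

Let $R_{ji}$ be the probability that step 1 selects source $i$ from position $j$. The routing matrix $R$ satisfies
$$\sum_ja_jR_{ji}=b_i\quad\text{for all }i,\tag{2}$$
$$R_{ji}\ge\varepsilon\rho_i\quad\text{for all }i,j,\tag{3}$$
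where $\varepsilon=\alpha/\max_ja_j$ and $\rho$ is the point mass at $0$. Other routings are possible. For example, drawing the source from $b/T$ half of the time preserves (2) and gives (3) with $\varepsilon=1/2$ and $\rho=b/T$.

## 3 Related Work

The model, the prior and the sufficiency of node traffic come from Maystre and Grossglauser (2017). They compute a posterior mode, note that a Gibbs sampler is available, and leave Bayesian inference open. They build on Kumar et al. (2015), who introduce steady-state inversion and solve it by an offline iteration. Qu et al. (2023) relate both methods to Sinkhorn's algorithm.

**Posterior sampling.** The standard sampler for Luce models is that of Caron and Doucet (2012), whose latent variables we use in our proofs. Each of its sweeps reads every edge. We are not aware of a published bound on its convergence rate that holds for all networks. Stochastic gradient methods use little data per step, but at a fixed step size they only approximate the posterior (Welling and Teh, 2011; Mandt et al., 2017). Exact subsampling is possible given gradient evaluations and bounds on them (Bierkens et al., 2019). Our updates need only simulated clicks.

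Two special structures anticipate our identity. On the complete graph with loops, our update is the time reversal of known Dirichlet-preserving chains (Feigin and Tweedie, 1989; Favaro et al., 2012). Walzer and Williams (2024) find an explicit stationary law for tokens that make exponential jumps and are selected by rank.

**Self-repelling walks.** The surfer is a relative of the "true" self-avoiding walk (Amit et al., 1983). Lattice versions with pairwise jump rates have Gibbs invariant measures (Horváth et al., 2012) and are connected to event-chain Monte Carlo (Maggs, 2024; Eberle and Lörler, 2025). In continuous time, the walk of Section 6 can likewise be viewed as an event chain with many-body factors (Harland et al., 2017). To our knowledge, its link with the network choice posterior has not been observed.

Self-repulsion has also been used to balance visits on general graphs. Doshi et al. (2023) reduce the constant in the usual $\sqrt t$ deviation of visit counts. Ding and Anantharam (2026) obtain deviations of order $\sqrt{\log t}$, using a counter on every edge. Both start from a Markov chain that already has the target as its stationary distribution. On a directed graph, finding such a chain is the steady-state inversion problem itself. Our walk needs no such chain and keeps one number per node, although its almost-sure deviation bound is the weaker $O(\log t)$. McNulty and Raban (2026) study count-based balancing without a graph constraint, and Koenig et al. (2001) study the cover times of node-marking rules.

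## 4 Statistical Properties

We first show that wear exactly cancels the information contained in simulated clicks. We then deduce the limit law of the surfer and recover ChoiceRank.

### 4.1 Wear Undoes a Simulated Click

**Definition (Batch update).** A *batch update of size $k$* maps $\lambda$ to $\lambda'$ as follows. Draw $y\sim\mathrm{Dirichlet}(b)$, and draw $k$ sources independently from $y$. Simulate one click from each source using $\lambda$, and let $K_j$ be the number of clicks that land on $j$. Multiply each $\lambda_j$ by an independent $\mathrm{Beta}(a_j,K_j)$ variable, which is $1$ if $K_j=0$.

For $k=1$, the source has law $b/T$, and the update is steps 2 and 3 of Algorithm 1.

**Theorem 1.** *If $\lambda\sim\mu$, then $\lambda'\sim\mu$. Moreover, $\lambda'$ is independent of $K$, and $K$ is Dirichlet-multinomial with parameters $k$ and $a$. In particular, a single click lands on $j$ with probability $a_j/T$.*

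A click on $j$ is evidence that $\lambda_j$ is large. In suitable coordinates, this evidence raises the shape of a Gamma variable from $a_j$ to $a_j+1$, and the Beta factor lowers it back.

The independence in Theorem 1 is what makes a walk possible. After the wear, the surfer's position carries no information about the strengths, so it can be used to choose the next source.

### 4.2 The Surfer Samples the Posterior

Let $X_t$ and $\lambda^{(t)}$ be the position and strengths after $t$ steps, and let $\nu=(a/T)\otimes\mu$.

**Theorem 2.** *For every graph, all traffic data and every initial state, the law of $(X_t,\lambda^{(t)})$ converges to $\nu$ in total variation. For every edge $(i,j)$ with $c_i^+>0$, the fraction of the surfer's clicks from source $i$ that land on $j$ converges almost surely to $\mathbf E[p_{ij}\mid\mathcal D]$.*

The posterior mean is the Bayes estimate of the transition probabilities under KL loss. It can therefore be read off the surfer's clickstream, just as PageRank can be read off visit frequencies.

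**Remark.** Several surfers can share one strength vector. If their positions are independent draws from $a/T$ and independent of $\lambda\sim\mu$, then a move by any one of them preserves this joint law.

### 4.3 Connection to ChoiceRank

As $K_j\to\infty$, the variable $K_j\cdot\mathrm{Beta}(a_j,K_j)$ converges in law to $\mathrm{Gamma}(a_j,1)$. Hence, as $k\to\infty$, the batch update becomes, up to scale,
$$\gamma_i=\frac{\mathrm{Gamma}(b_i,1)}{Z_i},\qquad\lambda_j'=\frac{\mathrm{Gamma}(a_j,1)}{\gamma_0+\sum_{i\in N_j^-}\gamma_i}.\tag{4}$$
This is the Gibbs sampler of Caron and Doucet, with the overall scale redrawn at each sweep. If we replace each Gamma variable by its mean and scale $\lambda$ so that $\gamma_0=\beta$, we obtain the ChoiceRank update for shape $\alpha+1$. The shift by one comes from the Jacobian of $\theta=\log\lambda$.

## 5 Rate of Convergence

Let $g$ be the spectral gap of the Gibbs sampler (4), and let
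$$\kappa_k=\frac{\alpha}{\alpha+1}\cdot\frac{k}{T+k}\cdot g .$$

**Theorem 3.** *A batch update of size $k$ multiplies the $\chi^2$-divergence from $\mu$ by at most $1-\kappa_k$. For any routing that satisfies (2) and (3), two steps of the surfer multiply the $\chi^2$-divergence from $\nu$ by at most $1-\varepsilon\kappa_1/4$.*

Thus, for $\alpha\ge1$ and constant $\varepsilon$, simulating $O(T)$ clicks matches the guarantee of one Gibbs sweep. The factor $k/(T+k)$ cannot be improved beyond a constant (Appendix B.1). The next result bounds $g$ without any assumption on the graph.

**Theorem 4.** *If $\alpha\ge1$, then $1/g\le C\,Tn^3\log^2T$ for a universal constant $C$. If the initial log-strengths are independent and uniform on $[0,1]$, then Algorithm 1 is within $\delta$ of $\nu$ in total variation after a number of steps polynomial in $T$ and $\log(1/\delta)$.*

We have not optimized the exponents.

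**Computational cost.** On sparse networks with heavy traffic, a Gibbs sweep is cheaper than $T$ clicks. On dense networks the comparison can be reversed. Theorems 1–3 also hold in the weighted model $p_{ij}\propto w_{ij}\lambda_j$, with $w_{0j}=1$. On a complete graph with weights in $[1,W]$, we have $g\ge1/W$ (Appendix B.3). A click then costs $O(W\log n)$ expected operations, by rejection sampling from strengths stored in a sum tree. For $\alpha\ge1$, single-click updates therefore halve the $\chi^2$-divergence in $O(W^2T\log n)$ operations. This is nearly linear in $n$ when $W$ is constant and $T$ is nearly linear, whereas one Gibbs sweep reads $n^2$ weights.

## 6 Online Steady-State Inversion

Now let $G$ be strongly connected, and let $\pi$ be a positive target distribution on $V$. We remove the prior and set $a=b=\tau\pi$, for any $\tau>0$. The surfer then only follows links.

Write $U=e^{-D}$, and interpret the standard exponential variable $D$ as the time spent on the page. Let $L_j(t)$ be the time spent at $j$ in the first $t$ steps, and let $|L|=\sum_jL_j$. With $h=-\tau\log\lambda$, the surfer's rule is
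$$p_{ij}\propto e^{-h_j(t)/\tau},\qquad h_j(t)=h_j(0)+L_j(t)/\pi_j.\tag{5}$$
It favors the pages that are behind schedule.

### 6.1 Every Feasible Target Is Attained

**Theorem 5.** *From any initial state, $L(t)/t\to\pi$ almost surely if and only if $\pi$ is stationary for some Markov chain supported on $E$. This holds for any i.i.d. positive dwell times of mean one, and in particular for plain visit counts.*

The theorem covers targets that force some links to be unused. No positive strength vector solves the inversion problem for such targets.

### 6.2 The Error Is Distributed as the Posterior

For $S\subseteq V$, let $N^-(S)$ be the set of nodes with a link into $S$. Define the *slack*
$$\sigma=\min_{\varnothing\ne S\ne V}\big[\pi(N^-(S))-\pi(S)\big].$$
We have $\sigma>0$ exactly when the maximum-likelihood estimate for traffic $\pi$ exists and is unique (Appendix C.2).

**Theorem 6.** *Let $\sigma>0$, and let the dwell times be exponential.*

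*a) From any initial state, $h(t)$ converges in total variation, modulo additive constants, to $-\tau\log\lambda$, where $\lambda$ has density proportional to (1) with $a=b=\tau\pi$. Almost surely, $\max_j\big|L_j(t)-\pi_j|L(t)|\big|=O(\log t)$.*

*b) If the $h_j(0)$ are independent and uniform on $[0,1]$, then for every initial node and every $t$, with probability at least $1-\delta$,*
$$\max_j\left|\frac{L_j(t)}{\pi_j}-|L(t)|\right|\le1+\frac2\sigma\left(n\log\frac{2n}\sigma+\tau\log n+\log\frac1\delta\right).$$

If every node has a loop, then $N^-(S)\supsetneq S$, so every positive target has $\sigma\ge\min_j\pi_j$. Take $\pi$ uniform and $\tau\le n$. On every such graph, with high probability, each node then receives its share of time up to a relative error $O(n^2\log n/t)$.

The resulting time scale $n^2\log n$ is optimal up to the logarithm, even among walks that know the graph. Consider a directed path on $n/2$ nodes, whose last node links to $n/2$ further nodes that all link back to the first. Any walk needs $\Omega(n^2)$ steps just to visit every node.

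## 7 Conclusion

The analogy between ChoiceRank and PageRank extends to the random surfer. A surfer who wears out the pages that it visits samples the exact posterior, and the same rule steers its traffic to any feasible target. Our results are theoretical, and we have not tested the method on real data. Two questions remain open: what the surfer does when the target is infeasible, and on which networks following links is faster than drawing sources independently.

## Appendix A: Exactness

In this appendix, $a$ and $b$ are any positive vectors with the same sum $T$, such that $F$ is integrable and every node can be reached by a click. This covers both Section 2 and Theorem 6. For the weighted model, insert $w_{ij}$ in every term attached to a pair $(i,j)$.

### A.1 The Batch Update

We use the latent variables of Caron and Doucet, taken up to scale. For a positive vector $\gamma$ indexed by sources, let
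$$Y_j=\sum_{i:\,j\in N_i^+}\gamma_i,\qquad M=\sum_i\gamma_iZ_i=\sum_j\lambda_jY_j,\qquad y_i=\frac{\gamma_iZ_i}M,\qquad x_j=\frac{\lambda_jY_j}M .$$
Give $(\lambda,\gamma)$, in logarithmic coordinates, the density proportional to
$$M^{-T}\prod_j\lambda_j^{a_j}\prod_i\gamma_i^{b_i}=F(\lambda)\prod_iy_i^{b_i}.\tag{6}$$
In these coordinates, $\mathrm{Dirichlet}(b)$ has density proportional to $\prod_iy_i^{b_i}$, and for fixed $\lambda$ the map from $\gamma$ to $y$ is a translation. Hence $\lambda\sim\mu$ and $y\sim\mathrm{Dirichlet}(b)$ are independent. By symmetry, $x\sim\mathrm{Dirichlet}(a)$ is independent of $\gamma$. The sampler (4) alternates between the two conditional laws of (6).

*Proof of Theorem 1.* Realize the pair $(\lambda,y)$ of the batch update through (6), and let $\mathcal C$ be the list of clicks. Given $(\lambda,\gamma)$, each click equals $(i,j)$ with probability
$$y_ip_{ij}=\gamma_i\lambda_j/M=x_j\cdot\gamma_i/Y_j .$$
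Summing over $i$ shows that $K$ is multinomial with parameters $k$ and $x$. Thus $K$ is Dirichlet-multinomial and independent of $\gamma$. For fixed $\gamma$, the probability of $\mathcal C$ is proportional to $\prod_jx_j^{K_j}$. So, given $(\gamma,\mathcal C)$, we have $x\sim\mathrm{Dirichlet}(a+K)$.

Take independent variables $\xi_j\sim\mathrm{Gamma}(a_j,1)$ and $\Delta_j\sim\mathrm{Gamma}(K_j,1)$, with $\Delta_j=0$ if $K_j=0$. The ratios $B_j=\xi_j/(\xi_j+\Delta_j)$ are independent $\mathrm{Beta}(a_j,K_j)$ variables and are independent of $\xi+\Delta$. Therefore, given $(\gamma,\mathcal C)$ and up to scale,
$$(\lambda,\lambda')\overset{d}{=}\big((\xi+\Delta)/Y,\ \xi/Y\big),\tag{7}$$
where division is coordinatewise. The law of $\xi/Y$ is the conditional law of $\lambda$ given $\gamma$, whatever $\mathcal C$ is. Since $K$ is independent of $\gamma$, we conclude that $\lambda'\sim\mu$ independently of $K$. ∎

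### A.2 Convergence from Every State

The *move graph* has an edge $j\to k$ whenever $R_{ji}>0$ and $k\in N_i^+$ for some source $i$.

**Lemma 7.** *Suppose that (2) holds and that the move graph is strongly connected and aperiodic. Then the surfer converges to $\nu$ in total variation from every state. Moreover, a shift-invariant event that is almost sure under $\nu$ is almost sure from every state.*

*Proof.* Under $\nu$, condition (2) gives a source with law $b/T$, independent of $\lambda$. By Theorem 1 with $k=1$, the measure $\nu$ is invariant.

Fix a walk in the move graph that arrives at every node. The surfer follows it with a probability that is a positive function of the decrements $-\log U/a_j$. These decrements are mapped linearly to $\theta$ modulo constants, and the image of the positive orthant is the whole space. On the event that the walk is followed, $\theta$ therefore has an everywhere positive density.

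For all large $t$, such a walk of length $t$ exists between any two nodes. The chain is thus $\nu$-irreducible and aperiodic. Such a chain converges in total variation from $\nu$-almost every state (Roberts and Rosenthal, 2004, Theorem 4), and hence from every absolutely continuous initial law.

Next, every node is almost surely visited infinitely often. Otherwise, there is an edge $j\to k$ of the move graph such that $j$ is visited infinitely often and $k$ is not. The unnormalized $\lambda_k$ is then eventually constant, and no strength ever increases. The probability of moving from $j$ to $k$ stays bounded away from zero, which contradicts the conditional Borel–Cantelli lemma.

It follows that, from any state, the absolutely continuous part of the law at time $t$ has mass tending to one. This proves convergence. Finally, the probability of a shift-invariant event differs from its stationary value by at most the total variation distance at time $t$, for every $t$. ∎

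*Proof of Theorem 2.* Because $R_{j0}>0$ for all $j$, the move graph is complete with loops, and Lemma 7 applies. The stationary chain is ergodic, and its click equals $(i,j)$ with probability $(b_i/T)\,\mathbf E_\mu p_{ij}$. The ergodic theorem gives the click frequencies under $\nu$, and Lemma 7 transfers them to every initial state. ∎

## Appendix B: Convergence Rates

The spectral gap of (4) is
$$g=\inf_f\frac{\mathbf E\operatorname{Var}(f(\lambda)\mid\gamma)}{\operatorname{Var}f(\lambda)} .$$
Equivalently, $1-g$ is the squared maximal correlation between $\lambda$ and $\gamma$.

### B.1 Comparison with the Gibbs Sampler

**Lemma 8.** *In a stationary batch update of size $k$, every $f\in L^2(\mu)$ satisfies*
$$\mathbf E\operatorname{Var}(f(\lambda')\mid\lambda,\mathcal C)\ge\kappa_k\operatorname{Var}_\mu f .$$

The proof uses the classical diagonalization of Gamma pairs by Laguerre polynomials (see Diaconis et al., 2008).

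*Proof.* By (7), the left side is at least $\mathbf E\operatorname{Var}(f(\xi/Y)\mid\gamma,\mathcal C,\xi+\Delta)$. Fix $\gamma$ and $\mathcal C$, and consider the self-adjoint operator
$$\psi\mapsto\mathbf E\big[\mathbf E[\psi(\xi_j)\mid\xi_j+\Delta_j]\ \big|\ \xi_j\big].$$
It maps $\xi_j^d$ to a polynomial of degree $d$ with leading coefficient $\mathbf EB_j^d$. Its eigenfunctions are therefore the orthonormal polynomials of $\mathrm{Gamma}(a_j,1)$, which form a basis and do not depend on $K$. For $d\ge1$, the eigenvalue is $\mathbf EB_j^d\le a_j/(a_j+K_j)$.

Expand $\xi\mapsto f(\xi/Y)$ in the product basis, with coefficients $\hat f_d$ that depend only on $\gamma$. Given $(\gamma,\mathcal C)$, the expected conditional variance is
$$\sum_{d\ne0}\hat f_d^{\,2}\Big(1-\prod_j\mathbf EB_j^{d_j}\Big).$$
Since $K$ is independent of $\gamma$, averaging over $\mathcal C$ gives at least $\operatorname{Var}(f\mid\gamma)\cdot\min_j\mathbf E\frac{K_j}{a_j+K_j}$.

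The Dirichlet-multinomial moments are
$$\mathbf EK_j=\frac{ka_j}T,\qquad\mathbf E[K_j(a_j+K_j)]=(a_j+1)\frac{T+k}{T+1}\,\mathbf EK_j .$$
By the Cauchy–Schwarz inequality,
$$\mathbf E\frac{K_j}{a_j+K_j}\ge\frac{(\mathbf EK_j)^2}{\mathbf E[K_j(a_j+K_j)]}\ge\frac{a_j}{a_j+1}\cdot\frac k{T+k}.$$
To finish, use $a_j\ge\alpha$ and average over $\gamma$. ∎

*Proof of Theorem 3.* For a Markov kernel $P$, the contraction factor of the $\chi^2$-divergence is at most the squared norm of $P$ on mean-zero functions. For a batch update and a mean-zero $f$, Lemma 8 gives
$$\|f\|^2-\|Pf\|^2=\mathbf E\operatorname{Var}(f(\lambda')\mid\lambda)\ge\kappa_k\|f\|^2 .$$

Now let $P$ be the surfer's kernel, and let $(X,\lambda)\to(X',\lambda')$ be a stationary step. Define
$$Q(u)=\mathbf E\operatorname{Var}(u(X',\lambda')\mid X,\lambda)=\|u\|^2-\|Pu\|^2 .$$
Take $f$ of mean zero, and let $u=Pf$ and $\bar u(\lambda)=\mathbf E[u(X,\lambda)\mid\lambda]$.

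Let $(\tilde X,\tilde\lambda)$ be the result of a step whose source is drawn from $\rho$. It is independent of $X$ given $\lambda$. By (3),
$$Q(f)=\mathbf E\big(f(X',\lambda')-u(X,\lambda)\big)^2\ge\varepsilon\,\mathbf E\big(f(\tilde X,\tilde\lambda)-u(X,\lambda)\big)^2\ge\varepsilon\|u-\bar u\|^2 .$$

By (2), the triple $(\lambda,\mathcal C,\lambda')$ is a stationary batch update of size one, and $\lambda'$ is independent of $X$ given $(\lambda,\mathcal C)$. Lemma 8 therefore gives
$$\kappa_1\|\bar u\|^2\le Q(\bar u)\le2Q(u)+2\|u-\bar u\|^2 .$$
Combining the last two displays,
$$\|f\|^2=Q(f)+\|u-\bar u\|^2+\|\bar u\|^2\le\frac4{\varepsilon\kappa_1}\big(Q(f)+Q(u)\big)=\frac4{\varepsilon\kappa_1}\big(\|f\|^2-\|P^2f\|^2\big).\qquad∎$$

**Sharpness.** On the complete graph with loops, $g=1$ and $x$ is the normalized strength vector. By (7), $\mathbf E[x\mid x']=(Tx'+ka/T)/(T+k)$. The squared norm of the batch kernel is thus at least $T^2/(T+k)^2\ge1-2k/(T+k)$.

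### B.2 A Bound for Every Network

Write $\operatorname{osc}\theta=\max_j\theta_j-\min_j\theta_j$. We use the following result (Kannan et al., 1995; Bobkov, 1999). Every log-concave probability measure on a Euclidean space satisfies $\operatorname{Var}f\le C\,\mathbf E|\theta|^2\,\mathbf E|\nabla f|^2$ for smooth $f$, where $C$ is universal.

*Proof of Theorem 4.* We first bound $\operatorname{osc}\theta$ under $\mu$. Condition on the order of the coordinates and on all gaps between consecutive coordinates except one. Let $s$ be that gap, and let $S$ be the set of nodes below it. The conditional log-density of $s$ has derivative
$$-\sum_{j\in S}a_j+\sum_ib_i\sum_{j\in S\cap N_i^+}p_{ij}.$$
Sources with $N_i^+\subseteq S$ have total weight at most $\sum_{j\in S}c_j^-$, because all their observed clicks land in $S$. Every other source selects $S$ with probability at most $|S|e^{-s}$. The derivative is therefore at most $|S|(Te^{-s}-\alpha)$, which is at most $-1/2$ for $s\ge\log2T$.

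Each gap is thus stochastically dominated by $\log2T$ plus an exponential variable of mean $2$, and
$$\mathbf E(\operatorname{osc}\theta)^2\le n^2(\log2T+3)^2 .$$
On the hyperplane $\sum_j\theta_j=0$, the measure $\mu$ is log-concave and $|\theta|^2\le n(\operatorname{osc}\theta)^2$. Its Poincaré constant is therefore $C_P=O(n^3\log^2T)$.

Let $u(\gamma)$ be bounded and scale-invariant, and let $f(\theta)=\mathbf E[u\mid\theta]$. Given $\theta$, we may take the $\gamma_i$ to be independent $\mathrm{Gamma}(b_i,Z_i)$ variables. Their score in a unit direction $v$ is $\sum_i(b_i-\gamma_iZ_i)\sum_jp_{ij}v_j$. It has mean zero and variance at most $T$. By Cauchy–Schwarz, $|\nabla f|^2\le T\operatorname{Var}(u\mid\theta)$, so
$$\operatorname{Var}f\le TC_P\,(\operatorname{Var}u-\operatorname{Var}f).$$
The squared maximal correlation is at most $TC_P/(1+TC_P)$, that is, $1/g\le1+TC_P$.

It remains to bound the initial divergence. Write $F=\prod_{(i,j)\in E}p_{ij}^{c_{ij}}\prod_jp_{0j}^\alpha$. Then $F\ge(en)^{-T}$ wherever $\operatorname{osc}\theta\le1$, and
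$$\int F\le\int\prod_jp_{0j}^\alpha=\frac{\Gamma(\alpha)^n}{\Gamma(n\alpha)}\le1 .$$
The initial density of $\theta$ is $\max(1-\operatorname{osc}\theta,0)\le1$. From any initial node, the $\chi^2$-divergence from $\nu$ is thus at most $T(en)^T$. Apply Theorem 3 with $\varepsilon\ge1/T$. ∎

### B.3 Complete Weighted Networks

A matrix with entries in $[1,W]$ contracts the distance $\operatorname{osc}(\log\lambda-\log\lambda')$ by the factor $q=(W-1)/(W+1)$ (Birkhoff, 1957). Coordinatewise inversion and scaling preserve this distance. Two copies of (4) that share their Gamma variables therefore contract by $q^2$ per sweep.

For a reversible chain whose stationary law has a finite second moment, a contraction by $q^2$ implies a spectral gap of at least $1-q^2$ (Ollivier, 2009). The moment condition holds because $\mu$ is log-concave. Hence $g\ge4W/(W+1)^2\ge1/W$.

## Appendix C: Steady-State Inversion

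Both proofs use the function
$$H_0(h)=\sum_i\pi_i\big(h_i-m_i(h)\big),\qquad m_i(h)=\min_{j\in N_i^+}h_j .$$

### C.1 Feasible Targets

We use the fluid-limit method of queueing theory (Dai, 1995).

*Proof of Theorem 5.* Let $A_{ij}(t)$ count the moves from $i$ to $j$ in the first $t$ steps. Almost surely, the following three facts hold.

1. $L_j(t)=\sum_iA_{ij}(t)+o(t)$, by the law of large numbers.
2. The numbers of arrivals and departures at each node differ by at most one.
3. For all large $t$, the move $i\to j$ made at time $t$ satisfies $h_j\le m_i(h)+2\tau\log t$. Indeed, by (5), this fails with probability at most $nt^{-2}$.

If $L(t)/t\to\pi$, then any limit point of $A_{ij}(t)/(t\pi_i)$ is a transition matrix on $E$ that preserves $\pi$. This proves necessity.

Conversely, let $(q_{ij})$ be such a matrix. Then, for every $h$,
$$H_0(h)=\sum_{(i,j)\in E}\pi_iq_{ij}\big(h_j-m_i(h)\big)\ge0.\tag{8}$$

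Fix a trajectory that satisfies facts 1–3. By the Arzelà–Ascoli theorem, every sequence of times tending to infinity has a subsequence along which each $A_{ij}(\lfloor st\rfloor)/t$ converges uniformly in $s\in[0,1]$. The limits $\bar A_{ij}$ are nondecreasing and Lipschitz. By facts 1 and 2, $h(\lfloor st\rfloor)/t$ converges uniformly to the function $\bar h$ given by
$$\pi_j\bar h_j=\sum_i\bar A_{ij}=\sum_k\bar A_{jk}.$$
Let $\bar m_i=m_i(\bar h)$. By fact 3, $\bar A_{ij}$ is locally constant wherever $\bar h_j>\bar m_i$.

Take $s\in(0,1)$ at which all these functions are differentiable, and write $r_j=\bar h_j'$, $u_i=\bar m_i'$ and $\phi_{ij}=\bar A_{ij}'$. All are nonnegative. If $\phi_{ij}>0$, then the nonnegative function $\bar h_j-\bar m_i$ vanishes at $s$, so $u_i=r_j>0$. Omitting terms with a zero coefficient, we get
$$\sum_j\pi_jr_j\log r_j=\sum_{i,j}\phi_{ij}\log r_j=\sum_i\pi_ir_i\log u_i .$$
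It follows that
$$\frac d{ds}H_0(\bar h)=\sum_i\pi_i(r_i-u_i)=-\sum_i\pi_i\Big(r_i\log\frac{r_i}{u_i}-r_i+u_i\Big).$$
Each expression in the last parentheses is nonnegative and vanishes only if $r_i=u_i$.

Since $H_0(\bar h(0))=0$, inequality (8) forces $r=u$ for almost every $s$. Thus $\bar h=\bar m$, and $\bar h_i\le\bar h_j$ along every edge. By strong connectivity, all coordinates of $\bar h(1)$ are equal, and their $\pi$-average is $1$. Every subsequential limit of $L(t)/t$ therefore equals $\pi$. ∎

### C.2 Strictly Feasible Targets

Let $H=-\log F=\tau\sum_i\pi_i(\log Z_i-\theta_i)$, viewed as a function of $h=-\tau\theta$. With $S_z=\{j:h_j\le z\}$, we have
$$H_0(h)=\int\big[\pi(N^-(S_z))-\pi(S_z)\big]\,dz .$$
Each $Z_i$ lies between its largest term and $n$ times that term. Hence
$$\sigma\operatorname{osc}h\le H_0(h)\le H(h)\le H_0(h)+\tau\log n\le\operatorname{osc}h+\tau\log n.\tag{9}$$

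If $\sigma>0$, then $F$ is integrable. The convex analytic function $H$ then has bounded sublevel sets, and so has a unique minimizer modulo constants. If $\sigma\le0$, then $H$ is bounded above along the ray spanned by $\mathbf 1_{V\setminus S}$, where $S$ attains the minimum defining $\sigma$. By convexity, $H$ is nonincreasing in that direction, so it has no unique minimizer. This proves the claim about the maximum-likelihood estimate.

*Proof of Theorem 6.* The set $\{\operatorname{osc}h\le z\}$ has volume $nz^{n-1}$. By (9),
$$\int_{\operatorname{osc}h>z}e^{-H}\le e^{-\sigma z/2}\int e^{-(\sigma/2)\operatorname{osc}h}=n!\,(2/\sigma)^{n-1}e^{-\sigma z/2}.\tag{10}$$
Also, since $|L|$ is the $\pi$-average of the ratios $L_j/\pi_j$,
$$\max_j\big|L_j(t)/\pi_j-|L(t)|\big|\le\operatorname{osc}h(t)+\operatorname{osc}h(0).\tag{11}$$

*a)* The routing is the identity, so (2) holds and the move graph is $G$. If $G$ were periodic, the quantities $\pi(N^-(S))-\pi(S)$ of its cyclic classes would sum to zero, contradicting $\sigma>0$. Lemma 7 therefore gives convergence in total variation.

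In the stationary chain, (10) and the Borel–Cantelli lemma give $\operatorname{osc}h(t)=O(\log t)$ almost surely. This event is shift-invariant, so it is almost sure from every state. Conclude with (11).

*b)* The initial density of $h$ is at most $1$ and is supported on $\{\operatorname{osc}h\le1\}$, where $e^H\le en^\tau$. Taking $S=V\setminus\{j\}$ shows that $\pi_j\ge\sigma$ for every $j$. The initial law is therefore at most $en^\tau/\sigma$ times the invariant measure $\pi\otimes e^{-H}dh$, and this domination persists for all $t$. By (10) and $e\cdot n!\le2n^n$,
$$\mathbf P\big(\operatorname{osc}h(t)>z\big)\le n^\tau(2n/\sigma)^ne^{-\sigma z/2}.$$
Set the right side equal to $\delta$ and apply (11). ∎
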